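# Sharp condition-number exponents for a predictor-corrector smoothing Newton method for the generalized nonlinear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Su and Lu proved that a smoothing Newton method based on the $p$-norm Fischer–Burmeister function converges for the generalized complementarity problem when the two maps are $L$-Lipschitz and have the joint uniform P-property with modulus $\rho$. We determine how the cost of following the smoothing path depends on $\kappa=L^2/\rho$. The main tool is a projected Newton corrector. For every affine $P_0$ problem it converges in a box of relative radius of order $1/n$, whatever the conditioning. For affine maps satisfying the assumption of Su and Lu, the resulting method reaches a given accuracy from any starting point in $O(n\kappa^{\max\{1/2,1/p\}})$ iterations, up to a logarithmic factor. Nonlinear maps with Lipschitz Jacobians add a term independent of the accuracy. For strongly monotone pairs the exponent of $\kappa$ is $|1/2-1/p|$. Both exponents are optimal for methods that start on the path and move along segments in a prescribed wide neighbourhood.

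Keywords: generalized complementarity problem, smoothing Newton method, uniform P-property, iteration complexity, lower bound

## 1 Introduction

Let $f,g:R^n\to R^n$ be continuously differentiable. The generalized nonlinear complementarity problem (GNCP) asks for $x$ with

$$f(x)\ge0,\qquad g(x)\ge0,\qquad f(x)^{\rm T}g(x)=0. \tag{1}$$

The choice $g(x)=x$ gives the nonlinear complementarity problem, and the linear one (LCP) if $f$ is affine.

Smoothing methods replace (1) by smooth equations with a parameter and track their solutions by Newton's method. Su and Lu [1] use

$$\phi_p(u,a,b)=a+b-(|a|^p+|b|^p+u)^{1/p},\qquad p>1, \tag{2}$$

a smoothing of the $p$-norm Fischer–Burmeister function [2], in the predictor-corrector scheme of [3]. They prove global convergence when $f$ and $g$ have a Lipschitz constant $L$ and, for some $\rho>0$ and all $x,y$,

$$\max_i\,[f_i(x)-f_i(y)][g_i(x)-g_i(y)]\ge\rho\|x-y\|^2. \tag{P}$$

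Their theorem gives no iteration bound and does not distinguish between values of $p$. We study both questions in terms of $\kappa=L^2/\rho\ge1$. We also treat the strongly monotone case

$$[f(x)-f(y)]^{\rm T}[g(x)-g(y)]\ge\rho\|x-y\|^2. \tag{M}$$

Earlier bounds concern the hyperbola $ab=\text{const}$, which is the zero set of $\phi_2$. For P-matrix LCPs, the smoothing method of Burke and Xu [4] has a bound quadratic in the inverse modulus. The classical interior-point bound [5] is $O((1+\chi)\sqrt n\log(1/\varepsilon))$, where $\chi$ is the handicap. Under (P) this is linear in $\kappa$. Dai, Diao, Liu and Zhang [6] gave a polynomial smoothing Newton method for symmetric cone programs. For $p=2$ and affine data, the closest recent work is that of Ma, Végh and Vladu [7] on faster Newton steps for LCPs. They rescale by maximal products of matrix entries along paths, which is related to the spectral radius used below.

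In the usual analysis, poor conditioning both makes the path move fast and shrinks the region where Newton's method converges. We remove the second effect for affine maps. The Newton matrix stays nonsingular when its two diagonal derivative blocks are replaced by arbitrary positive ones, so it is far from singular in the componentwise sense. A theorem of Rump [8] turns this fact into a convergence radius that depends only on $n$ and $p$.

Put $\alpha_1=\max\{1/2,1/p\}$ and $\alpha_2=|1/2-1/p|$. The results are as follows.

- For every affine $P_0$ problem whose path exists, the path can be followed with $O(n)$ matrix inversions per unit of logarithmic length. Conditioning affects only the number of inner steps, and only through logarithms (Lemma 3.1 and Theorem 3.2).
- For affine maps and any starting point, $O(n\kappa^{\alpha_1})$ iterations suffice under (P), and $O(n^{3/2}\kappa^{\alpha_2})$ under (M), up to a logarithmic factor. Nonlinear maps with Lipschitz Jacobians add a term independent of the accuracy (Theorem 4.5).
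- Neither exponent can be lowered by a method that starts on the path and moves along segments in a wide neighbourhood (Theorem 4.6). Except under (M) with $p>2$, the neighbourhood may be a whole level set of the natural residual. In those cases the bound covers the algorithm of [1].
- For $p=2$, affine maps satisfying (P) and a start on the path, the mean number of iterations over the $2^n$ sign changes of the problem is logarithmic in $\kappa$ (Theorem 4.8).

Several ingredients are borrowed. Componentwise contractions are classical [9]. Vector smoothing parameters appear in [10], and moving targets in [11]. Step counts given by integrals along a path appear in [12] for linear programs and, with a condition number in the integrand, in [13] for polynomial systems. Our hard examples adapt the Klee–Minty type constructions of [14, 15], and we count segments as in [16]. The averaging argument is that of [17]; for pivoting methods, average bounds under sign invariance go back to work such as [18].

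Section 2 collects properties of $\phi_p$. Section 3 presents and analyses the algorithm. Section 4 proves the complexity bounds, and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbf 1$ for the vector of ones, $I$ for the identity and $\operatorname{spr}$ for the spectral radius. Absolute values, minima and inequalities of vectors and matrices are taken entrywise. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $p$. Arithmetic is exact, and $w=(s,t,x)\in R^{3n}$.

## 2 Preliminaries

### 2.1 DEFINITION

A pair $(A,B)$ of $n\times n$ matrices is a *$P_0$ pair* if $DA+EB$ is nonsingular for all positive diagonal matrices $D,E$.

For $B=I$ this says that $A$ is a $P_0$-matrix. The hypothesis of [1, Lemma 3.1] implies that $(f'(x),g'(x))$ is a $P_0$ pair.

### 2.2 DEFINITION

Let $\theta=1/(72n)$. The pair $(f,g)$ is *regular with constants $(\eta,r)$* in either of two cases.

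(a) The maps are affine, $(f',g')$ is a $P_0$ pair, $\eta=0$ and $r=\infty$.

(b) The numbers $\eta,r$ are positive and finite. For each $x$, every pair whose entries are within $\eta$ of those of $(f'(x),g'(x))$ is a $P_0$ pair. The entries of $f'$ and $g'$ change by at most $\theta\eta$ when $x$ moves by at most $r$ in the maximum norm.

We use the conventions $0\cdot\infty=0$ and $1/\infty=0$.

### 2.3 LEMMA

Let $U(a,b)=(a+b)^p-a^p-b^p$. For $u>0$, we have $\phi_p(u,a,b)=0$ if and only if $a,b>0$ and $U(a,b)=u$. For $a,b>0$,

$$U\asymp a\,\partial_aU\asymp b\,\partial_bU\asymp\min\{a,b\}\max\{a,b\}^{p-1}. \tag{3}$$

In particular, $U$ is strictly increasing in each variable, $\min\{a,b\}\le CU^{1/p}$ and $\max\{a,b\}\ge cU^{1/p}$.

**Proof.** If $\phi_p=0$, then $a+b>\max\{|a|,|b|\}$, so $a,b>0$. The first claim follows. For (3), symmetry and homogeneity let us take $a=1\ge b$. The functions $U/b$, $\partial_aU/b$ and $\partial_bU$ are positive and continuous on $(0,1]$. As $b\to0$ they tend to $p$, $p(p-1)$ and $p$. ∎

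### 2.4 LEMMA

For $u,a,b>0$, the derivatives $\partial_a\phi_p$ and $\partial_b\phi_p$ are positive. If each of $u,a,b$ is multiplied by a factor in $[e^{-\sigma},e^{\sigma}]$, then each derivative is multiplied by a factor in $[e^{-2p\sigma},e^{2p\sigma}]$.

**Proof.** We have $\partial_a\phi_p=\psi(z)$, where $z=(b^p+u)/a^p$ and $\psi(z)=1-(1+z)^{-(p-1)/p}$. The function $\psi$ is increasing and concave with $\psi(0)=0$. Hence $\psi(z)\le\psi(\lambda z)\le\lambda\psi(z)$ for $\lambda\ge1$. Finally, $\log z$ changes by at most $2p\sigma$. The other derivative is symmetric. ∎

### 2.5 LEMMA (Rump [8])

Let $J$ and $W\ge0$ be real $l\times l$ matrices. If $J+\Delta$ is nonsingular for every real $\Delta$ with $|\Delta|\le W$, then

$$\operatorname{spr}(|J^{-1}|W)\le(3+2\sqrt2)\,l.$$

For $u\in R^n_{++}$ define the following map and its Jacobian with respect to $w$:

$$H(u,w)=\begin{pmatrix}s-f(x)\\ t-g(x)\\ (\phi_p(u_i,s_i,t_i))_{i\le n}\end{pmatrix},\qquad H'(u,w)=\begin{pmatrix}I&0&-f'(x)\\0&I&-g'(x)\\D&E&0\end{pmatrix}. \tag{4}$$

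Here $D$ and $E$ are the diagonal matrices of the derivatives $\partial_a\phi_p$ and $\partial_b\phi_p$. When all $u_i$ are equal, $H=0$ defines the smoothing path of [1].

### 2.6 DEFINITION

A *schedule* is a continuous map $u:[0,\bar\tau]\to R^n_{++}$, with $\bar\tau>0$, such that each $\log u_i$ is piecewise affine, $|\dot u_i|\le u_i$, and $\dot u_i=0$ unless $u_i=\min_ju_j$. Dots denote derivatives in $\tau$, away from the finitely many breakpoints.

The *path exists* if $H(u(\tau),\cdot)$ has exactly one zero $w(\tau)$ for every $\tau$. For a regular pair the path is then continuous and piecewise $C^1$, by the implicit function theorem. We put

$$v=\max_i\max\Big\{\frac{|\dot s_i|}{s_i},\frac{|\dot t_i|}{t_i}\Big\},\qquad \mathcal L=\int_0^{\bar\tau}(1+v)\,d\tau,\qquad \mathcal L_x=\int_0^{\bar\tau}\|\dot x\|\,d\tau .$$

We call $\mathcal L$ the *logarithmic length* of the path.

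## 3 Algorithm

The input is a regular pair, a schedule whose path exists, and the point $w(0)$. Theorem 4.5 shows how to start from an arbitrary $x^0$.

**Algorithm 3.1**

**Step 0. Initialization.** Set $\delta=\theta/(16p)$, $\tau_0=0$, $w^0=w(0)$ and $k=0$.

**Step 1. Termination Criterion.** If $\tau_k=\bar\tau$, continue the last corrector sequence until $|s-f(x)|\le s/2$ and $|t-g(x)|\le t/2$. Output $x$ and stop.

**Step 2. Newton Matrix.** Invert $J=H'(u(\tau_k),w^k)$. With $D,E$ taken from $J$, set

$$W=\begin{pmatrix}0&0&\eta\mathbf{11}^{\rm T}\\0&0&\eta\mathbf{11}^{\rm T}\\D/2&E/2&0\end{pmatrix},\qquad K=\theta|J^{-1}|W,\qquad q=(\delta s^k,\delta t^k,r\mathbf 1).$$

Let $\|w\|_k=\max_j|w_j|/q_j$. Let $\Pi$ be the coordinatewise projection onto the box $Q=\{w:\|w-w^k\|_k\le1\}$. Let $N$ be the least positive integer with $K^Nq\le q/16$.

**Step 3. Predictor and Corrector Steps.** For a trial value $\tau$, define

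$$G_\tau(w)=\Pi\big(w-J^{-1}H(u(\tau),w)\big). \tag{5}$$

The predictor is $G_\tau(w^k)$, and further applications of $G_\tau$ are corrector steps. Put $\tilde w(\tau)=G_\tau^N(w^k)$ and $\nu(\tau)=\|\tilde w(\tau)-w^k\|_k$.

**Step 4. Step Length.** Set $\tau^-=\tau_k$ and $\tau^+=\min\{\tau_k+\delta,\bar\tau\}$. If $\nu(\tau^+)\le3/4$, accept $\tau^+$. Otherwise test the midpoint $\tau$ of $[\tau^-,\tau^+]$ repeatedly: set $\tau^+=\tau$ if $\nu(\tau)>3/4$, set $\tau^-=\tau$ if $\nu(\tau)<1/2$, and accept $\tau$ in the remaining case.

**Step 5. Update.** Let $\tau_{k+1}$ be the accepted value and $w^{k+1}=\tilde w(\tau_{k+1})$. Increase $k$ by one and return to Step 1.

The entries of $K$ can be very large, so an unprojected Newton step may land far outside $Q$. The next lemma shows that the projected steps converge nevertheless.

### 3.1 LEMMA

Let $(f,g)$ be regular, $s^k,t^k>0$ and $|\tau-\tau_k|\le\delta$. Then $J$ is nonsingular and the following hold.

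(i) The map $G_\tau$ has a unique fixed point $\hat w$ in $Q$. The points $G_\tau^j(w^k)$ converge to it, and $|G_\tau^j(w^k)-\hat w|\le K^jq$.

(ii) Every zero of $H(u(\tau),\cdot)$ in $Q$ equals $\hat w$. If $\hat w$ is interior to $Q$, it is a zero.

(iii) $N\le Cn\log(2+\|\hat K\|)$, where $\hat K=\operatorname{diag}(q)^{-1}K\operatorname{diag}(q)$. If $r=\infty$, the rows and columns of $x$ are deleted in forming $\hat K$.

**Proof.** If $|\Delta|\le W$, then $J+\Delta$ has the block form (4), with a $P_0$ pair $(A,B)$ in place of $(f',g')$ and with positive diagonal blocks $\tilde D,\tilde E$. A kernel vector $(s,t,x)$ satisfies $s=Ax$, $t=Bx$ and $(\tilde DA+\tilde EB)x=0$, so it is zero. Lemma 2.5 with $l=3n$ now gives

$$\operatorname{spr}(K)\le18n\theta=1/4. \tag{6}$$

Apply Lemma 2.4 with $\sigma=2\delta$. On $Q$, the diagonal entries of the last block row of $H'(u(\tau),w)$ differ from those of $J$ by a relative amount at most $e^{4p\delta}-1\le8p\delta=\theta/2$. Together with Definition 2.2, this gives $|H'(u(\tau),w)-J|\le\theta W$ on $Q$. Integrating along a segment, and using that $\Pi$ is nonexpansive in each coordinate, we obtain

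$$|G_\tau(w)-G_\tau(w')|\le K|w-w'|\qquad(w,w'\in Q). \tag{7}$$

By (6), the vector $z=(I-2K)^{-1}\mathbf 1$ is positive and satisfies $Kz\le z/2$. So $G_\tau$ is a contraction of $Q$ in the maximum norm weighted by $z$. This and (7) prove (i).

A zero in $Q$ is a fixed point. At an interior fixed point the projection is inactive, so $J^{-1}H=0$. This proves (ii).

The matrix $\hat K$ has order $l\le3n$ and spectral radius at most $1/4$. Hence $|\det(I-2\hat K)|\ge2^{-l}$. Writing this determinant as a product of singular values gives $\|(I-2\hat K)^{-1}\|\le(2+4\|\hat K\|)^l$. Since $(2\hat K)^j\le(I-2\hat K)^{-1}$ entrywise,

$$\hat K^j\mathbf 1\le2^{-j}\sqrt l\,(2+4\|\hat K\|)^l\,\mathbf 1 .$$

If $r=\infty$, the $x$-columns of $K$ vanish and the $x$-rows impose no condition on $N$. This proves (iii). ∎

### 3.2 THEOREM

Let $(f,g)$ be regular and suppose that the path exists. Then Algorithm 3.1 is well defined and stops after at most

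$$1+8\mathcal L/\delta+4\mathcal L_x/r \tag{8}$$

iterations. **For an affine $P_0$ pair this is at most $1+Cn\mathcal L$.** At the output, $f(x)$ and $g(x)$ are within a factor 4 of $s(\bar\tau)$ and $t(\bar\tau)$ in each coordinate. Each iteration tests at most $C\log(2+V)$ values of $\tau$, where $V=\sup_\tau(v+\delta\|\dot x\|/r)$.

**Proof.** We show by induction that $s^k,t^k>0$ and

$$\|w^k-w(\tau_k)\|_k\le1/8. \tag{9}$$

By Lemma 3.1, $\|\tilde w(\tau)-\hat w\|_k\le1/16$. Moreover $\hat w=w(\tau)$ whenever $\nu(\tau)\le3/4$ or $w(\tau)\in Q$. Thus, throughout the bisection,

$$\|w(\tau^-)-w^k\|_k\le9/16,\qquad\|w(\tau^+)-w^k\|_k\ge11/16 .$$

If $V(\tau^+-\tau^-)\le\delta/40$, the definition of $V$ would give $\|w(\tau^+)-w(\tau^-)\|_k\le1/10$, which is impossible. So the bisection ends after the stated number of tests.

The accepted point lies in $Q$ and satisfies $\|w^{k+1}-w(\tau_{k+1})\|_k\le1/16$. The new vector $q$ is at least half the old one, so (9) holds for $k+1$.

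Consider an iteration other than the last. Either $\tau_{k+1}-\tau_k=\delta$, or $\nu(\tau_{k+1})\ge1/2$. In the second case $w(\tau_k)$ and $w(\tau_{k+1})$ lie in $Q$, and their distance in $\|\cdot\|_k$ is at least $1/2-1/16-1/8>1/4$. Hence some $\log s_i$ or $\log t_i$ changes along the path by at least $\delta/8$, or $x$ changes by at least $r/4$. Summing over the iterations gives (8).

The last corrector sequence stays in $Q$ and converges to $w(\bar\tau)\in Q$. So Step 1 ends, with the stated accuracy. ∎

### 3.3 REMARK

For affine $P_0$ pairs the algorithm is competitive, on each instance, with any polygonal line that tracks the path closely. Suppose that a line with $S$ segments, traversed once as $\tau$ increases, matches every $\log s_i(\tau)$ and $\log t_i(\tau)$ within $\delta/32$. Suppose also that these coordinates of the line lie in $[a,\Gamma a]$. Their logarithms then have total variation at most $2nS\log\Gamma$. In the second case of the proof above, one of them changes by at least $\delta/16$. So the algorithm takes at most $1+C(n\bar\tau+n^2S\log\Gamma)$ iterations.

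## 4 Complexity Properties

### 4.1 ASSUMPTION

The maps $f,g$ are Lipschitz with constant $L$. Their Jacobians are Lipschitz with constant $\Lambda\ge0$, where $\Lambda=0$ for affine maps.

### 4.2 ASSUMPTION

Either (P) holds, or (M) holds, or the following handicap condition holds for some $\chi\ge0$.

(S) We have $p=2$, the maps are affine, and $z\mapsto(f'z,g'z)$ is injective. For every $z$, the products $P_i=(f'z)_i(g'z)_i$ satisfy $\sum_i(P_i)_-\le(1+4\chi)\sum_i(P_i)_+$.

Here $(\cdot)_\pm\ge0$ denote positive and negative parts. Differentiating (P) gives $\max_iP_i\ge\rho\|z\|^2$ at every $x$, and differentiating (M) gives $\sum_iP_i\ge\rho\|z\|^2$. Thus (M) implies (P) with modulus $\rho/n$. For affine maps and $p=2$, (P) implies (S) with $1+4\chi=\kappa$.

### 4.3 LEMMA

Let Assumptions 4.1 and 4.2 hold, and let $w(\tau)$ be a differentiable branch of zeros of $H$ along a schedule. Put $\mu=\min_iu_i^{1/p}$ and $d=L\|\dot x\|$. Then

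- under (P), $v\le C\kappa^{\alpha_1}$ and $d\le C\kappa^{\alpha_1}\mu$;
- under (M), $v\le C\sqrt n\,\kappa^{\alpha_2}$ and $d\le C\sqrt n\,\kappa^{\alpha_1}\mu$;
- under (S), $v\le C\sqrt{n(1+\chi)}$.

**Proof.** Put $\xi_i=\dot s_i/s_i$, $\zeta_i=\dot t_i/t_i$, $e_i=\dot u_i/u_i$ and

$$v_i=\max\{|\xi_i|,|\zeta_i|\},\qquad M_i=\max\{s_i,t_i\},\qquad d_i=\max\{|\dot s_i|,|\dot t_i|\}.$$

Then $d_i\le d$, $\sum_id_i^2\le2d^2$ and $M_i\ge c\mu$. Differentiating $U(s_i,t_i)=u_i$ and using (3) gives

$$\lambda_i\xi_i+\lambda_i'\zeta_i=e_i,\qquad\lambda_i\asymp\lambda_i'\asymp1,\qquad|e_i|\le1. \tag{10}$$

Since $4\lambda_i\lambda_i'\xi_i\zeta_i=e_i^2-(\lambda_i\xi_i-\lambda_i'\zeta_i)^2$, it follows that

$$\xi_i\zeta_i\le Ce_i^2-cv_i^2. \tag{11}$$

Suppose that $\dot s_i\dot t_i>0$. Then $v_i\le C$ and $e_i\ne0$, so $d_i\le CM_i$ and $u_i=\mu^p$. By (3),

$$\dot s_i\dot t_i\le C\min\{s_i,t_i\}\,d_i\le C\mu^pM_i^{1-p}d_i .$$

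For $p\ge2$ this is at most $C\mu^pM_i^{2-p}\le C\mu^2$. For $p<2$ it is at most $C\mu^pd_i^{2-p}$. With $\bar p=\min\{p,2\}=1/\alpha_1$, we therefore have

$$(\dot s_i\dot t_i)_+\le C\mu^{\bar p}d_i^{\,2-\bar p}\qquad\text{for every }i. \tag{12}$$

Under (P), (12) gives $d^2/\kappa\le C\mu^{\bar p}d^{2-\bar p}$, that is, $d\le C\kappa^{\alpha_1}\mu$. The larger of $s_i,t_i$ has relative speed at most $Cd/\mu$, and (10) bounds the relative speed of the other.

For the remaining cases put $S_\pm=\sum_i(\dot s_i\dot t_i)_\pm$. It suffices to consider indices for which $v_i$ exceeds a large constant. For these, (10) and (11) give

$$-\dot s_i\dot t_i\ge cs_it_iv_i^2,\qquad d_i\ge cM_iv_i. \tag{13}$$

Also $s_it_i\ge c\mu^pM_i^{2-p}$ by (3).

Under (M), (12) and Hölder's inequality give

$$d^2/\kappa+S_-\le S_+\le C(\sqrt n\,\mu)^{\bar p}d^{2-\bar p}.$$

Hence $d\le C\sqrt n\,\kappa^{\alpha_1}\mu$ and $S_+\le Cn\mu^2\kappa^{2/\bar p-1}$. By (13),

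$$v_i^2\big(\mu^pM_i^{2-p}+M_i^2/\kappa\big)\le Cn\mu^2\kappa^{2/\bar p-1}.$$

For $p\le2$ the bracket is at least $c\mu^2$. For $p>2$ it is at least $\mu^2\kappa^{2/p-1}$, as one sees by comparing $M_i$ with $\mu\kappa^{1/p}$. In both cases $v_i\le C\sqrt n\,\kappa^{\alpha_2}$.

Under (S), (12) and (13) give $c\mu^2v_i^2\le S_-\le C(1+\chi)n\mu^2$. ∎

### 4.4 LEMMA

Under Assumptions 4.1 and 4.2 the pair $(f,g)$ is regular. If $\Lambda>0$, one may take $\eta=\rho/(3nL)$ and $r=\theta\eta/(\Lambda\sqrt n)$. The path exists for every schedule for which $H(u(0),\cdot)$ has a zero.

**Proof.** Assume (P) or (M). An entrywise perturbation of size $\rho/(3nL)$ has norm at most $\rho/(3L)$. Such perturbations of $f'$ and $g'$ change each $P_i$, and also $\sum_iP_i$, by at most $\frac79\rho\|z\|^2$. So some product stays positive for each $z\ne0$, and the perturbed pair is a $P_0$ pair. The condition on $r$ follows from Assumption 4.1.

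Under (S), the equation $(Df'+Eg')z=0$ makes every $P_i$ nonpositive, hence zero. Then $f'z=g'z=0$, so $z=0$.

Consider two zeros of $H(u,\cdot)$. By Lemma 2.3, their differences satisfy $\Delta s_i\Delta t_i<0$ or $\Delta s_i=\Delta t_i=0$, for each $i$. Each of (P), (M) and (S) then forces the zeros to coincide.

The implicit function theorem gives a branch of zeros starting at $\tau=0$. By Lemma 4.3, $\log s$, $\log t$ and $x$ have bounded derivatives along it. Under (S) we use here that $x$ is an affine function of $(s,t)$. The branch therefore has a limit at the right end of any half-open interval of existence, and so extends to $[0,\bar\tau]$. ∎

### 4.5 THEOREM

Let Assumption 4.1 hold, with known constants. Let $x^0$ be arbitrary, let $R\ge\max\{\|f(x^0)\|_\infty,\|g(x^0)\|_\infty\}$, and let $0<\varepsilon\le R$.

(a) Under (P), two runs of Algorithm 3.1 produce $x$ with $f(x)>0$, $g(x)>0$ and $\min\{f(x),g(x)\}\le\varepsilon\mathbf 1$. The total number of iterations is at most

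$$Cn\,\kappa^{\max\{1/2,\,1/p\}}\log\frac{2n\kappa R}{\varepsilon}+Cn^{p+2}\kappa^p\frac{\Lambda R}{\rho}. \tag{14}$$

(b) Under (M), the same holds with $n^{3/2}\kappa^{|1/2-1/p|}$ in place of $n\kappa^{\max\{1/2,1/p\}}$.

(c) Under (S), every schedule that starts at a given zero of $H$ is followed in at most $1+Cn^{3/2}\sqrt{1+\chi}\;\bar\tau$ iterations.

In (a) and (b), an iteration inverts one matrix and takes $O(n\ell^2)$ steps (5), where $\ell=\log(2n\kappa R/\varepsilon)+|\log(\Lambda R/\rho)|$. The last summand is omitted if $\Lambda=0$.

**Proof.** Part (c) follows from Theorem 3.2 and Lemmas 4.3 and 4.4. We prove (a) and (b) together.

*First run.* The maps $\tilde f=f-f(x^0)+R\mathbf 1$ and $\tilde g=g-g(x^0)+R\mathbf 1$ satisfy the same assumptions. For them, $(R\mathbf 1,R\mathbf 1,x^0)$ is a zero of $H$ with $u=(2^p-2)R^p\mathbf 1$. Increase all $u_i$ at unit logarithmic rate until $\mu$ reaches $\bar\mu=C_1(n\kappa)^{p-1}R$, where $C_1$ is a large constant.

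Integrating the bound on $d$ in Lemma 4.3 gives $s_i,t_i\le Cn\kappa\mu$ along this path. By (3), $s_i,t_i\ge c(n\kappa)^{1-p}\mu$. For $C_1$ large, all these coordinates are at least $16R$ at the end. So the output $x^1$ has $\tilde f(x^1),\tilde g(x^1)\ge4R\mathbf 1$.

The entries of $\tilde f-f$ and $\tilde g-g$ lie in $[0,2R]$. Hence $f(x^1),g(x^1)>0$ and

$$u_i^1:=U(f_i(x^1),g_i(x^1))\asymp\bar\mu^p.$$

*Second run.* Return to $f,g$ and start at $(f(x^1),g(x^1),x^1)$. Use $u_i(\tau)=\max\{u_i^1,e^\tau\min_ju_j^1\}$ until all parameters are equal. Then decrease them together at unit logarithmic rate to $(c_1\varepsilon)^p$. For a small constant $c_1$, the output has the required properties by Theorem 3.2 and Lemma 2.3.

*Iterations.* The two schedules have total duration at most $C\log(2n\kappa R/\varepsilon)$, and $\int\mu\,d\tau\le C\bar\mu$. By Lemma 4.3, the term $\mathcal L/\delta$ in (8) gives the first term of the bound. The same lemma gives $\mathcal L_x\le C\sqrt n\,\kappa\bar\mu/L$. Since $1/r=216n^{5/2}\Lambda L/\rho$, the term $\mathcal L_x/r$ gives the second term of (14).

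*Inner steps.* Let $M_+$ and $M_-$ be the largest and smallest of the numbers $s_i^k,t_i^k$ and, if $\Lambda>0$, $Lr$. Suppose that $J\Delta w=h$ with $|h|\le\theta Wq$. Eliminating $\Delta s$ and $\Delta t$ gives

$$|D_{ii}(f'\Delta x)_i+E_{ii}(g'\Delta x)_i|\le2(D_{ii}+E_{ii})M_+ .$$

For some $i$, the numbers $(f'\Delta x)_i$ and $(g'\Delta x)_i$ have the same sign and modulus at least $\rho\|\Delta x\|/(nL)$. Thus $L\|\Delta x\|\le2n\kappa M_+$, and all entries of $\Delta s,\Delta t$ have modulus at most $3n\kappa M_+$. Maximizing over $h$ in each row gives $\|\hat K\|_\infty\le3n\kappa M_+/(\delta M_-)$.

In both runs the coordinates $s_i,t_i$ lie between $c\varepsilon^p(n\kappa\bar\mu)^{1-p}$ and $Cn\kappa\bar\mu$. So $\log(M_+/M_-)=O(\ell)$, and Lemma 3.1 gives $N=O(n\ell)$. Lemma 4.3 gives $\log(2+V)=O(\ell)$, which bounds the number of tests. In Step 1, each block of $N$ further steps divides the error bound by 16, so $O(\ell)$ blocks suffice. For affine maps no further step is needed, because an unprojected step satisfies $s=f(x)$ and $t=g(x)$ exactly. ∎

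We turn to lower bounds. Put $u_0=2^p-2=U(1,1)$. For $\beta\ge1$ define

$$\mathcal N_\beta=\{x:\|\min\{f(x),g(x)\}\|_\infty\le\beta\},$$

$$\mathcal N_\beta^+=\{x:f(x),g(x)\ge0,\ U(f_i(x),g_i(x))\le\beta^pu_0\text{ for all }i\}\subset\mathcal N_\beta .$$

For affine maps and a schedule decreasing from $u_0\mathbf 1$, the segments joining the iterates $x^k$ of Algorithm 3.1 lie in $\mathcal N_2^+$. Indeed, $[w^k,w^{k+1}]$ lies in a box $Q$ containing $w(\tau_k)$, and on this segment $s=f(x)$ and $t=g(x)$.

### 4.6 THEOREM

Consider either class (P) with $\alpha=\alpha_1$, or class (M) with $p\ne2$ and $\alpha=\alpha_2$. Let $\mathcal N=\mathcal N_\beta$, except that $\mathcal N=\mathcal N_\beta^+$ for (M) with $p>2$.

For every $\beta\ge1$ and integer $m\ge1$, the class contains an affine problem with components indexed by $0,\dots,m$ and with

$$\kappa\le Cm^3(\beta2^m)^{1/\alpha}$$

that has the following property. Let $x^0$ be the point of its smoothing path with $u=u_0\mathbf 1$. Then $f_0(x^0)>0$, while $f_0=0$ at the solution. Every polygonal line in $\mathcal N$ from $x^0$ to a point with $f_0\le f_0(x^0)/2$ has more than $2^{m-1}$ segments.

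Thus, for fixed $\beta$, the worst case needs at least order $\kappa^\alpha/\log^3\kappa$ segments, already in dimension $O(\log\kappa)$.

**Proof.** Put $h_k=17\beta2^{m-k}$, $T=2h_0$ and $\omega_k=1-k/(2m)$. Choose points $(a_0,b_0)$ and $(a_1,b_1)$ on the curve $U=u_0$, with $a_j\ge b_j$, as follows.

| Case | $(a_0,b_0)$ | $(a_1,b_1)$ |
|---|---|---|
| (P), $p\ge2$ | $(1,1)$ | $(1,1)$ |
| (P), $p<2$ | $a_0=T$ | $(1,1)$ |
| (M), $p<2$ | $a_0b_0=T^2$ | $(1,1)$ |
| (M), $p>2$ | $(1,1)$ | $a_1b_1=T^{-2}$ |

These points exist by continuity, because $b\asymp a^{1-p}$ on the part of the curve where $a\ge1$. For $y\in R^{m+1}$ and $1\le k\le m$ define

$$f_0=a_0\Big(\frac{y_0}T+\frac12\Big),\qquad f_k=a_1\Big(\frac{y_k+y_{k-1}-h_k}2-2\beta\Big),$$

$$g_0=b_0\Big(\frac{y_0}T+\frac12\Big),\qquad g_k=\omega_kb_1\Big(\frac{y_k-y_{k-1}+h_k}2-2\beta\Big).$$

*The condition number.* In a direction $z$, the products are $P_0=a_0b_0z_0^2/T^2$ and $P_k=\omega_ka_1b_1(z_k^2-z_{k-1}^2)/4$. Put $\gamma=a_1b_1T^2/(a_0b_0)$. Summation by parts gives

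$$\gamma P_0+\sum_{k\ge1}P_k\ge a_1b_1\Big(\frac34z_0^2+\frac1{8m}\sum_{k\ge1}z_k^2\Big)\ge\frac{a_1b_1}{8m}\|z\|_\infty^2 .$$

Consequently

$$\|f'z\|^2+\|g'z\|^2\le16m\,\frac{a_0^2/T^2+ma_1^2}{a_1b_1}\Big(\gamma P_0+\sum_{k\ge1}P_k\Big). \tag{15}$$

In the two cases (P), the right side is at most $16m(1+m)(\gamma+m)\max_kP_k$. Here $\gamma=T^2$ for $p\ge2$, and $\gamma=T/b_0\asymp T^p$ for $p<2$.

In the two cases (M) we have $\gamma=1$. The fraction in (15) equals $a_0/b_0+m$ for $p<2$, and $1+ma_1/b_1$ for $p>2$. The ratio $a_j/b_j$ that occurs is of order $T^{2p/|2-p|}=T^{1/\alpha_2}$.

The map $z\mapsto(f'z,g'z)$ is injective, so a linear change from $y$ to a new variable $x$ makes it an isometry. Then $L=1$, and (15) gives (P) or (M) with $\kappa\le Cm^3T^{1/\alpha}$. This change preserves polygonal lines.

*The number of segments.* On $\mathcal N$ we have

$$\big|\min\{f_k/a_1,\ g_k/(\omega_kb_1)\}\big|\le2\beta.$$

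For $\mathcal N_\beta$ this follows from $a_1=b_1=1$ and $1/2\le\omega_k\le1$. For $\mathcal N_\beta^+$ it follows because $f_k>\beta a_1$ and $g_k>\beta b_1$ cannot both hold. Therefore

$$0\le y_k-|y_{k-1}-h_k|\le8\beta\qquad(1\le k\le m). \tag{16}$$

Call a piece of the line a *$k$-passage* if $y_k\le8\beta$ at one end and $y_k\ge h_k-8\beta$ at the other. At $x^0$, homogeneity of $U$ gives $y_0=h_0$ and $f_0=a_0$. At the final point $y_0\le0$. So the whole line is a 0-passage. At the solution, $f_0g_0=0$ forces $f_0=0$.

Take a $(k-1)$-passage and recall that $h_{k-1}=2h_k$. By (16), $y_k\ge h_k-8\beta$ at both ends. At some interior point $y_{k-1}=h_k$, and there $y_k\le8\beta$. So the piece splits into two $k$-passages.

By induction there are $2^{m-1}$ nonoverlapping $(m-1)$-passages. On each, $y_m\ge9\beta$ at both ends and $y_m\le8\beta$ somewhere inside. Each therefore has a vertex of the line in its interior. ∎

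Since (P) implies (S) with $1+4\chi=\kappa$, the power $\sqrt{1+\chi}$ in Theorem 4.5(c) is optimal in the same sense.

### 4.7 COROLLARY

In the cases of Theorem 4.6 with $\mathcal N=\mathcal N_\beta$, there is a $\beta$ depending only on $p$ with the following property. The algorithm of [1], started at $(u_0,f(x^0),g(x^0),x^0)$ with any admissible parameters, takes more than $2^{m-1}$ Newton steps before $f_0$ is halved.

**Proof.** The maps are affine, so all iterates satisfy $s=f(x)$ and $t=g(x)$. The merit function of [1] starts at $u_0$ and does not increase, so $|\phi_p(u,s_i,t_i)|\le u_0$ at all iterates. Each step has length at most one and satisfies $-u\le\Delta u\le0$.

Since $\phi_p\le\min\{a,b\}$, we have $s,t\ge-u_0\mathbf 1$ at the iterates, and hence on the segments between them.

The function $\Psi(\mu,a,b)=\phi_p(\mu^p,a,b)=a+b-\|(a,b,\mu)\|_p$ is concave. Put $\mu=u^{1/p}$ and $\Delta\mu=\mu\Delta u/(pu)$. For $0\le\lambda\le1$, the Newton equation gives

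$$\Psi(\mu+\lambda\Delta\mu,\ s_i+\lambda\Delta s_i,\ t_i+\lambda\Delta t_i)\le(1-\lambda)\phi_p(u,s_i,t_i)\le u_0 .$$

For $a,b\ge0$ we also have $\Psi(\mu,a,b)\ge(2-2^{1/p})\min\{a,b\}-\mu$. So all segments lie in $\mathcal N_\beta$ for $\beta=1+(u_0+u_0^{1/p})/(2-2^{1/p})$. ∎

For $\sigma\in\{-1,1\}^n$, multiplying both $f_i$ and $g_i$ by $\sigma_i$ preserves (P), $L$ and $\rho$. Theorem 3.2 shows that, for $p=2$, the worst case is exceptional among these $2^n$ problems.

### 4.8 THEOREM

Let $p=2$, let $f,g$ be affine and satisfy (P), and let $0<u_*<u^*$. For each $\sigma$, run Algorithm 3.1 from the path point with $u=u^*\mathbf 1$, decreasing $u$ at unit logarithmic rate to $u_*\mathbf 1$. The mean number of iterations over $\sigma$ is at most

$$1+Cn^2\log(2B^2/u_*),\qquad B=3\kappa\big(\|f(0)\|+\|g(0)\|+\sqrt{u^*}\big).$$

**Proof.** The paths exist for all $u>0$, by the proof of Theorem 4.5 with $R$ large and $\varepsilon$ small. On each of them $2f_i(x)g_i(x)=u$ for all $i$. The point $x$ determines both $u$ and $\sigma$.

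Put $b=\|f(0)\|+\|g(0)\|$. Applying (P) to $x$ and $0$ gives $(L\|x\|)^2\le\kappa(u^*+bL\|x\|+b^2)$. Hence all $|f_i|$ and $|g_i|$ lie in $[u_*/(2B),B]$.

Fix $i$ and a level $a>0$. Consider a point of one of the paths at which $|f_i|=a$ and $f_i$ has nonzero derivative along the path. It solves the $n$ polynomial equations

$$f_jg_j=f_1g_1\quad(2\le j\le n),\qquad f_i^2=a^2 .$$

The Jacobian of $(f_jg_j)_j$ is nonsingular there. So the kernel of the Jacobian of the first $n-1$ equations is the tangent line of the path, and the point is a nonsingular solution. The equations have degree at most two. By Bézout's theorem there are at most $2^n$ such points on all $2^n$ paths together.

Almost every level is a regular value on each path. Integrating the count against $da/a$ shows that the mean total variation of $\log|f_i|$ is at most $\log(2B^2/u_*)$. The same holds for $g_i$. So the mean of $\mathcal L$ is at most $(2n+1)\log(2B^2/u_*)$, and Theorem 3.2 completes the proof. ∎

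## 5 Conclusions

For affine maps, the $P_0$ property alone gives a projected Newton corrector a relative convergence radius of order $1/n$. The cost of following the smoothing path is then governed by its logarithmic length. For the path-following methods of Theorem 4.6, the best power of the condition number is $\max\{1/2,1/p\}$ under the assumption of Su and Lu, and $|1/2-1/p|$ for strongly monotone pairs. Hence $p=2$ is the only member of the family with the best exponent in both classes.

We do not claim that the powers of $n$ or the nonlinear term in (14) are optimal. For monotone affine problems and $p=2$, the classical bound is better by a factor $n$. The lower bounds do not apply to arbitrary algorithms. For (M) with $p>2$ they are proved only in $\mathcal N_\beta^+$, and the behaviour of Newton methods in the larger set $\mathcal N_\beta$ remains open in that case.
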